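# On Complexities That Are Not Static in Fixed Budget Bandit Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed budget identification task has a complexity if one algorithm attains, on every bandit problem, the best error exponent available to any consistent algorithm. Degenne (2023) ruled this out for several tasks and concluded that a complexity, when it exists, equals the difficulty $H_{sp}$ of the best non-adaptive allocation. We show that this conclusion fails by the largest possible factor: with $K$ Gaussian arms, the ratio of $H_{sp}$ to a complexity can approach $K$, and it never exceeds $K$. The examples come from a complete classification of the tasks determined by a monomial $\prod_k|\mu_k|^{\alpha_k}$. We also prove that smooth, uniformly increasing functions of the means give tasks with a complexity once they are quantized finely enough. Finally, we prove Degenne's conjecture that the maximal difficulty ratio of any algorithm on any task is at least 1.

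## 1. Introduction

In a bandit problem, a learner faces $K$ unknown distributions, the arms, with mean vector $\mu$. In each round it selects an arm in view of its past observations and receives an independent sample from that arm. An identification task consists of a set $\mathcal D$ of mean vectors, a finite answer set $\mathcal I$ and a map $i^\star:\mathcal D\to\mathcal I$. With a fixed budget, the learner must answer after $T$ rounds. An algorithm $\mathcal A$ may depend on $T$, and $p_{\mu,T}(\mathcal A)$ denotes the probability that its answer differs from $i^\star(\mu)$.

**Detailed example: effects of comparable size.** Take two Gaussian arms and $a>1$, and ask whether $1/a<|\mu_1/\mu_2|<a$. Near the line $\mu_1=a\mu_2$, the best allocation samples arm 2 $a$ times as often as arm 1. Near $\mu_2=a\mu_1$ it does the opposite. At $\mu=(1,1)$ both lines matter, so a non-adaptive allocation has to compromise.

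An adaptive algorithm does not. Draw samples in blocks, and give each block to the arm whose block means have the smaller sum of absolute values. We will see that this sampling rule attains the best possible exponent at every $\mu$.

**Assumptions.** We use the model of Degenne (2023). Arm $k$ belongs to a one-parameter exponential family whose means form an open interval $\mathcal M_k$. The sets $\mathcal D_i=\{\mu\in\mathcal D: i^\star(\mu)=i\}$ satisfy $\mathcal D_i=\mathrm{int}(\mathrm{cl}\,\mathcal D_i)$, and their closures cover $\mathcal M=\prod_k\mathcal M_k$. At least two of them are nonempty, and $K\ge2$. We write $\mathrm{Alt}(\mu)=\mathcal D\setminus\mathcal D_{i^\star(\mu)}$.

Unless a statement mentions exponential families, the arms are Gaussian with variance 1 and $\mathcal M=\mathbb R^K$. Let
$$d(\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\|\lambda-\mu\|_\infty\in(0,\infty).$$
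The open cube $Q(\mu)=\mu+(-d(\mu),d(\mu))^K$ misses the closures of the other answer sets, so it lies in $\mathcal D_{i^\star(\mu)}$.

**Quantization tasks.** Let $f$ be a $C^1$ function on a dense open set $U\subseteq\mathbb R^K$, with nowhere vanishing partial derivatives. Let $Z\subset\mathbb R$ be a locally finite set of thresholds that meets the range of $f$. Label the intervals of $\mathbb R\setminus Z$ with finitely many answers, so that adjacent intervals have different labels. Two labels always suffice. The task $(f,Z)$ asks for the label of $f(\mu)$.

Formally, $\mathcal D_i=\mathrm{int}(\mathrm{cl}\,O_i)$, where $O_i$ is the set of $x\in U$ such that $f(x)$ has label $i$. The $O_i$ are open and disjoint with dense union, so the assumptions hold. Each point of $\mathcal S=f^{-1}(Z)$ is in the closure of two answer sets. It therefore lies outside $\mathcal D$, and in $\mathrm{cl}\,\mathrm{Alt}(\mu)$ for every $\mu\in\mathcal D$.

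### 1.1 Complexity in fixed budget identification

The exponent of an algorithm and the oracle difficulty of a class $\mathcal C$ of algorithms are
$$\Gamma_{\mathcal A}(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}(\mathcal A)},\qquad H_{\mathcal C}(\mu)=\inf_{\mathcal A\in\mathcal C}\frac1{\Gamma_{\mathcal A}(\mu)}.$$
The class *admits a complexity* if one of its members attains the infimum at every $\mu\in\mathcal D$. That complexity is then $H_{\mathcal C}$.

We use three classes. The class $\mathcal C_c$ contains the consistent algorithms, for which $p_{\mu,T}\to0$ for all $\mu$. The class $\mathcal C_{ec}$ contains those with a positive exponent everywhere. The class $\mathcal C^{sp}\subseteq\mathcal C_{ec}$ contains the static algorithms, which sample with fixed proportions in the open simplex $\triangle_K^0$ and return the empirical answer. By Theorem 1 of Degenne (2023), adapted from Glynn and Juneja (2004), its oracle difficulty is given by
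$$H_{sp}(\mu)^{-1}=\sup_{\omega\in\triangle_K^0}\ \inf_{\nu\in\mathrm{Alt}(\mu)}\sum_k\omega_k\mathrm{KL}(\nu_k,\mu_k)>0.\tag{1}$$
We say that a *task* has a complexity when $\mathcal C_c$ admits one.

### 1.2 Earlier results

With fixed confidence, best arm identification has a complexity, and it is determined by static proportions (Garivier and Kaufmann, 2016). Qin (2022) asked for a fixed budget counterpart. One exists for two Gaussian arms, where a single static allocation is optimal everywhere (Kaufmann et al., 2016). There is none for two Bernoulli arms (Degenne, 2023; see also Wang et al., 2024), or for $K\ge3$ arms in any regular one-parameter natural exponential family (Goldberger, 2026).

For general tasks, Degenne (2023, abstract and Section 4.2) concludes that any complexity of a class containing $\mathcal C^{sp}$ is $H_{sp}$. Ouhamma et al. (2021) prove a gain of adaptivity over the static oracle, but for a different loss and in a model with infinite divergences. We know of no published task in the present model whose complexity requires an adaptive algorithm.

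### 1.3 Contributions and structure of the paper

- In Sections 2 and 3, we compute the oracle difficulty of consistent algorithms and derive a necessary condition for a complexity.
- In Section 4, we determine exactly which monomial tasks have a complexity. The optimal algorithm is explicit and has a non-asymptotic error bound.
- In Section 5, we show that every complexity $H$ of a class containing $\mathcal C^{sp}$ satisfies $H_{sp}/K\le H\le H_{sp}$, and that the factor $K$ is optimal. Equality with $H_{sp}$ already fails for the piecewise linear example above. We also prove the conjecture of Degenne (2023, Section 4.2).
- In Section 6, we show that fine quantizations of smooth functions have a complexity, and we compute the critical mesh in an example.

## 2. Consistent algorithms

**Change of measure.** The first lemma is standard. It appears in the proof of Theorem 3 of Degenne (2023).

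**Lemma 1.** *In any exponential family model, let $\mathcal A$ be consistent and $\mu\in\mathcal D$. There is a probability vector $\omega(\mu)$ such that $\Gamma_{\mathcal A}(\lambda)\le\sum_k\omega_k(\mu)\mathrm{KL}(\mu_k,\lambda_k)$ for all $\lambda\in\mathrm{Alt}(\mu)$.*

*Proof.* Let $N_{T,k}$ count the pulls of arm $k$. Data processing, applied to the event that the answer is $i^\star(\mu)$, gives
$$(1-p_{\mu,T})\log(1/p_{\lambda,T})-\log2\le\sum_k\mathbb E_\mu[N_{T,k}]\,\mathrm{KL}(\mu_k,\lambda_k).$$
Divide by $T$ and follow a subsequence along which $\mathbb E_\mu[N_T/T]$ converges. ∎

In particular, every consistent algorithm satisfies
$$\Gamma_{\mathcal A}(\lambda)\le\inf_{\nu\in\mathrm{Alt}(\lambda)}\max_k\mathrm{KL}(\nu_k,\lambda_k).\tag{2}$$
For Gaussian arms, the right side is $d(\lambda)^2/2$.

**Block tracking.** All our algorithms use the following sampling procedure, parametrized by a measurable map $W:\mathbb R^K\to\triangle_K^0$. Let $B=\lfloor\sqrt T\rfloor$, assume $B>K$, and put $\tau=B-K$. A *block* consists of $B$ fresh samples of one arm.

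1. Draw one block of each arm, and give each arm one unit of credit.
2. Run an auxiliary clock $s$ from $0$ to $\tau$. Let $x_k(s)$ be the mean of the latest block of arm $k$. The credit of arm $k$ decreases at speed $W_k(x(s))$.
3. When a credit reaches zero, draw a new block of that arm and reset its credit to 1. Ties are handled in index order.

The total credit spent is $\tau$, so at most $K+\tau=B$ blocks are drawn and the budget is respected. Any remaining samples go to arm 1 and are ignored.

For a function $g$, write $\overline g=\tau^{-1}\int_0^\tau g(x(s))\,ds$. Define
$$E(\mu)=\sum_k\overline{W_k(x)(x_k-\mu_k)^2},\qquad \delta_T(t)=\exp\Big(-\frac B2\big(t\sqrt{B-K}-1\big)_+^2\Big).$$
For fixed $t>0$, we have $\delta_T(t)=\exp(-Tt^2/2+O(T^{3/4}))$.

**Lemma 2.** *For all $W$, $\mu$ and $t>0$, $\ \mathbb P_\mu(E(\mu)\ge t^2)\le\delta_T(t)$.*

*Proof.* Complete the list of blocks to length $B$ using the ignored samples. Let $k_b$ and $Y_b$ be the arm and the mean of block $b$. Since $k_b$ is determined by earlier blocks, the variables $\xi_b=\sqrt B(Y_b-\mu_{k_b})$ are independent standard Gaussians.

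Each block uses at most one unit of credit, so
$$\tau E(\mu)\le\sum_b(Y_b-\mu_{k_b})^2=\|\xi\|_2^2/B.$$
Conclude with the Gaussian concentration bound $\mathbb P(\|\xi\|_2\ge\sqrt B+v)\le e^{-v^2/2}$, valid for $v\ge0$. ∎

The idea of computing an allocation from stored samples and then replenishing the store is due to Komiyama et al. (2022), who call it delayed optimal tracking. Block tracking is a version of it that needs no rounding.

**Theorem 3.** *For every Gaussian task, $H_{\mathcal C_c}(\mu)=H_{\mathcal C_{ec}}(\mu)=2/d(\mu)^2$.*

One inequality is (2). The other, proved in Appendix A, uses a test designed to confirm one given hypothesis, in the spirit of Chernoff (1959). A Gaussian task therefore has a complexity if and only if one algorithm has exponent $d(\mu)^2/2$ at every $\mu$.

## 3. A necessary condition for a complexity

For a quantization task and $x\in U$, define
$$G(x)=\|\nabla f(x)\|_1,\qquad w_k(x)=\frac{|\partial_kf(x)|}{G(x)},\qquad c(x,\lambda)=\sum_kw_k(x)(x_k-\lambda_k)^2.$$
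For $t\in\mathbb R$ and $y=\lambda+t\,\mathrm{sgn}(\nabla f(x))$, expanding the squares gives
$$c(x,\lambda)=t^2+c(x,y)+\frac{2t}{G(x)}\langle\nabla f(x),x-y\rangle.\tag{3}$$

**Theorem 4.** *If $(f,Z)$ has a complexity, then $c(\nu,\lambda)\ge d(\lambda)^2$ for all $\nu\in\mathcal S$ and $\lambda\in\mathcal D$. A static algorithm can attain that complexity only if $w$ is constant on $\mathcal S$.*

*Proof.* Let $\mathcal A$ have exponent $d^2/2$ everywhere. Fix $\nu\in\mathcal S$, and let $i\ne j$ be the labels just below and just above $f(\nu)$. Choose $\mu^n\in\mathcal D_i$ tending to $\nu$, such that the vectors $\omega(\mu^n)$ of Lemma 1 converge to some $\omega$. Then
$$d(\lambda)^2\le\sum_k\omega_k(\nu_k-\lambda_k)^2\qquad\text{for all }\lambda\in\mathcal D\setminus\mathcal D_i.\tag{4}$$

Let $u=\nabla f(\nu)/G(\nu)$, and take $v$ and $b$ with $0<b<\langle u,v\rangle$. Since $\|u\|_1=1$, a first order expansion shows that the cube $\nu+\varepsilon v+[-\varepsilon b,\varepsilon b]^K$ lies in $\mathcal D_j$ for small $\varepsilon>0$. Applying (4) at its center gives $b^2\le\sum_k\omega_kv_k^2$.

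It follows that the quadratic form $\sum_k\omega_kv_k^2-\langle u,v\rangle^2$ is nonnegative. It vanishes at $v=\mathrm{sgn}(u)$, so its gradient vanishes there. This says that $\omega=w(\nu)$.

Inequality (4) now proves the first claim for $\lambda\notin\mathcal D_i$. Approaching $\nu$ from the other side proves it for $\lambda\notin\mathcal D_j$, and these cases cover $\mathcal D$. For a static algorithm, $\omega$ is its vector of proportions, which gives the second claim. ∎

## 4. Complexity in monomial tasks

Let $\alpha\in(\mathbb R\setminus\{0\})^K$ and consider
$$f_\alpha(x)=\sum_k\alpha_k\log|x_k|\qquad\text{on }U=(\mathbb R\setminus\{0\})^K.$$
The tasks $(f_\alpha,Z)$ ask for the magnitude of a product, a ratio or a geometric mean of the means. Unequal known variances reduce to our setting by rescaling the arms, which only translates $Z$.

Call $\alpha$ *exempt* if one of the following holds:

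- **(a)** it has no positive entry;
- **(b)** it has exactly one positive entry, and $\sum_k\alpha_k\ge0$;
- **(c)** $K=2$ and $\alpha_1=\alpha_2>0$.

**Theorem 5.** *The task $(f_\alpha,Z)$ has a complexity if and only if both of these conditions hold:*

1. *$Z$ is unbounded below, or $\alpha$ is exempt;*
2. *$Z$ is unbounded above, or $-\alpha$ is exempt.*

*In that case, one algorithm satisfies $p_{\mu,T}\le\delta_T(d(\mu))$ for all $\mu\in\mathcal D$ and $T\ge(K+1)^2$. Its sampling rule does not depend on $Z$.*

In particular, every monomial task with thresholds $Z=h\mathbb Z$ has a complexity, for every $K$ and every $h>0$. Finite threshold sets are much more restrictive.

**Corollary 6.** *If $Z$ is finite, then $(f_\alpha,Z)$ has a complexity if and only if $K=2$ and $|\alpha_1|=|\alpha_2|$.*

*Proof.* Both $\alpha$ and $-\alpha$ must be exempt. For $K\ge3$, one of them has two positive entries and is not. For $K=2$, entries of the same sign must be equal, and entries of opposite signs must have a sum that is both nonnegative and nonpositive. ∎

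The proof of Theorem 5 rests on two deterministic lemmas, proved in Appendix B.

**Lemma 7.** *Assume conditions 1 and 2. If $\lambda\in\mathcal D\cap[0,\infty)^K$ and $x\in(0,\infty)^K$ satisfy $c(x,\lambda)<d(\lambda)^2$, then $f_\alpha(x)$ has label $i^\star(\lambda)$.*

**Lemma 8.** *If condition 1 or 2 fails, there is $\lambda\in\mathcal D$ with $\inf_{\nu\in\mathcal S}c(\nu,\lambda)=0$.*

*Proof of Theorem 5.* Necessity follows from Lemma 8 and Theorem 4.

For sufficiency, run block tracking with $W=w$, so that $W_k(x)\propto|\alpha_k|/|x_k|$. Block means are almost surely nonzero. Define
$$\hat x_k=\overline{w_k(x)|x_k|}\,\big/\,\overline{w_k},$$
and return the label of $f_\alpha(\hat x)$, or any answer if that value is a threshold.

We have $w_k(x)|x_k|=|\alpha_k|/G(x)$. Averaging gives $\overline{w_k}\,\hat x_k=|\alpha_k|\,\overline{1/G}$. Thus $\overline w$ is a probability vector proportional to $(|\alpha_k|/\hat x_k)_k$, that is,
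$$\overline w=w(\hat x).\tag{5}$$
Let $|\mu|$ be the vector of absolute means. By (5) and Jensen's inequality for each arm,
$$c(\hat x,|\mu|)=\sum_k\overline{w_k}\,(\hat x_k-|\mu_k|)^2\le\sum_k\overline{w_k(x)(|x_k|-|\mu_k|)^2}\le E(\mu).$$
The task is invariant under sign changes, so $\mu$ and $|\mu|$ have the same answer and the same value of $d$. By Lemma 7, an error implies $E(\mu)\ge d(\mu)^2$. Lemma 2 gives the error bound, and (2) shows that its exponent is optimal. ∎

Measured on the clock $\int ds/G(x(s))$, a block of arm $k$ with mean $Y$ lasts $|Y|/|\alpha_k|$. The sampling rule therefore gives each block to the arm minimizing $A_k/|\alpha_k|$, where $A_k$ is the sum of the absolute block means of arm $k$. For $\alpha=(1,-1)$, this is the rule described in the introduction.

Komiyama et al. (2022) identify tracking as the obstacle to attaining their one-batch lower bound: on the rare paths that cause errors, the realized allocation need not match the final estimate. For monomials, identity (5) removes that obstacle, because it holds on every path. Sequential allocation for the product of two normal means was studied by Rekab (1990) under an asymptotic Bayes risk criterion, which does not address error exponents.

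## 5. The range of a complexity

### 5.1 How far below the static difficulty

**Theorem 9.** *In any exponential family model, if a class containing $\mathcal C^{sp}$ admits a complexity $H$, then $H_{sp}/K\le H\le H_{sp}$. For every $K$, there is a Gaussian task with two answers on which $\mathcal C_c$ admits a complexity $H$ and*
$$\sup_{\mu\in\mathcal D}\frac{H_{sp}(\mu)}{H(\mu)}=K.$$

*Proof.* Inclusion of the classes gives $H\le H_{sp}<\infty$, so the algorithm attaining $H$ is consistent. In (2), bound the maximum by the sum. Comparison with the uniform allocation in (1) gives $1/H\le K/H_{sp}$.

For the example, take $\alpha=(1,\dots,1)$ and $Z=\{0,-1,-2,\dots\}$, with two alternating labels. The set $Z$ is unbounded below and $-\alpha$ is exempt, so Theorem 5 gives the complexity $H=2/d^2$. At $\mu=(R,\dots,R)$ with $R>1$, we have $d(\mu)=R-1$.

Every allocation has a coordinate with $\omega_k\le1/K$. Replacing $\mu_k$ by $R^{1-K}$ gives a point of $\mathcal S\subseteq\mathrm{cl}\,\mathrm{Alt}(\mu)$. Hence $H_{sp}(\mu)^{-1}\le R^2/(2K)$, and
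$$H_{sp}(\mu)/H(\mu)\ge K(1-1/R)^2.$$
Let $R\to\infty$. ∎

On these problems, an algorithm that is not told $\mu$ has almost $K$ times the exponent of the best static algorithm tuned to $\mu$. A strict gap requires neither curved boundaries nor infinitely many thresholds.

**Proposition 10.** *For $a>1$, the task of deciding whether $1/a<|\mu_1/\mu_2|<a$ has a complexity $H$. At $\mu=(1,1)$,*
$$\frac{H_{sp}(\mu)}{H(\mu)}\ge1+\Big(\frac{a-1}{a+1}\Big)^2.$$

*Proof.* The complexity exists by Corollary 6, and $d(\mu)=(a-1)/(a+1)$. The Euclidean projections of $\mu$ onto the lines $x_1=ax_2$ and $x_2=ax_1$ are exchanged by swapping the coordinates. Their squared distance to $\mu$ is $(a-1)^2/(1+a^2)$. Averaging the sum in (1) over these two points gives
$$H_{sp}(\mu)^{-1}\le\frac{(a-1)^2}{4(1+a^2)}.$$
The ratio is therefore at least $2(1+a^2)/(1+a)^2$, which is the stated value. ∎

This task satisfies the flat boundary hypothesis of Theorem 7 of Degenne (2023), so it refutes the conclusion $H=H_{sp}$ drawn from that theorem. The theorem itself is unaffected. It implies that $\sup_\mu H(\mu)/H_{sp}(\mu)=1$, which is weaker than equality at each $\mu$.

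### 5.2 The maximal difficulty ratio is at least one

The weaker conclusion holds for every task, as conjectured in Section 4.2 of Degenne (2023).

**Theorem 11.** *In any exponential family model, for every task and every algorithm,*
$$\sup_{\mu\in\mathcal D}\frac1{H_{sp}(\mu)\,\Gamma_{\mathcal A}(\mu)}\ge1.$$

Degenne proves this for Gaussian arms when some part of the boundary is flat. He also suggests zooming in to handle bounded curvature and other families. Our proof, in Appendix C, follows that suggestion but needs no smoothness of the boundary. It uses a ball touching the boundary from inside an answer set, and such a ball always exists.

## 6. Complexity in finely quantized tasks

The existence of a complexity is not specific to monomials. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 12.** *Let $f\in C^1(\mathbb R^K)$ have positive partial derivatives. Suppose that, for some $r>0$ and all $x,y$,*
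$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac1{2r}\sum_k\partial_kf(x)(y_k-x_k)^2.\tag{6}$$
*There is an adaptive estimator $\hat f$ such that, for all $\mu$, all $t\in(0,r]$ and all $T\ge(K+1)^2$,*
$$\mathbb P_\mu\big(f(\mu-t\mathbf 1)<\hat f<f(\mu+t\mathbf 1)\big)\ge1-\delta_T(t).$$
*Consequently, every task $(f,Z)$ with $\sup_{\mathcal D}d\le r$ has a complexity. In particular, if all partial derivatives of a function $f$ are at least $a>0$ and $\nabla f$ is $L$-Lipschitz, then $(f,h\mathbb Z)$ has a complexity for every $0<h\le2Ka^2/L$.*

*Proof.* Run block tracking with $W=w$ and set $\hat f=\overline{f/G}\,\big/\,\overline{1/G}$. For $|t|\le r$ and $y=\mu+t\mathbf 1$, combining (3) and (6) gives
$$c(x,\mu)\ge t^2+2t\,\frac{f(x)-f(\mu+t\mathbf 1)}{G(x)}\qquad\text{for all }x.$$
Averaging along the path,
$$E(\mu)\ge t^2+2t\,\overline{1/G}\,\big(\hat f-f(\mu+t\mathbf 1)\big).$$
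For $t\in(0,r]$, apply this to $t$ and to $-t$. If $E(\mu)<t^2$, then $\hat f$ lies in the stated interval. Lemma 2 bounds the probability of the complementary event.

For $t=d(\mu)$, the interval is $f(Q(\mu))$, and all its points have label $i^\star(\mu)$. If $d\le r$ everywhere, returning the label of $\hat f$ thus has exponent $d^2/2$.

In the last case, (6) holds with $r=a/L$. The interval $f(Q(\mu))$ contains no threshold and has length at least $2Ka\,d(\mu)$. Hence $d(\mu)\le h/(2Ka)\le r$. ∎

Sampling in proportion to the absolute partial derivatives is the usual first order design. Baharav et al. (2022) obtain sample complexities that are optimal up to constants for function evaluation in the high accuracy regime. In Theorem 12, the accuracy stays fixed as $T$ grows and the exponent is exactly optimal despite the curvature of $f$. By Theorem 4, no static algorithm achieves this unless $w$ is constant on $\mathcal S$.

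The restriction $\sup d\le r$ is sharp. The following example satisfies (6) with $r=2$ and has $\sup d=h/2$. Its proof is in Appendix D.

**Theorem 13.** *Let $f(x)=\frac12(x_1+x_2)+\frac14\sqrt{4+(x_1-x_2)^2}$. The task $(f,h\mathbb Z)$ has a complexity if and only if $h\le4$.*

## 7. Conclusion

Many Gaussian tasks have a fixed budget complexity that only adaptive algorithms attain. Static proportions determine such a complexity only up to a factor $K$, and that factor cannot be reduced.

Two questions are left open. First, our example with factor $K$ has two answers but infinitely many connected cells, while our examples with finitely many cells approach the factor 2. Can a polyhedral task have a gap that grows with $K$? Second, the condition of Theorem 4 is sufficient for monomials and for the tasks of Theorem 13. For which other tasks is it sufficient?

## Appendix A. Proofs for Section 2

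*Proof of Theorem 3.* Fix $\lambda\in\mathcal D$, $t\in(0,d(\lambda))$ and $\varepsilon\in(0,1)$. In view of (2), it suffices to find an algorithm in $\mathcal C_{ec}$ with exponent at least $(1-\varepsilon)t^2/2$ at $\lambda$.

Let $W(x)$ give weight $\varepsilon/K$ to every arm, and an additional $1-\varepsilon$ to the first arm maximizing $|x_k-\lambda_k|$. Run block tracking and define
$$\rho(\mu)=\Big(\overline{\|x-\mu\|_\infty^2}\Big)^{1/2}.$$
Answer $i^\star(\lambda)$ if $\rho(\lambda)<t$. Otherwise answer $i^\star(\overline x)$, or anything if $\overline x\notin\mathcal D$.

Under $\lambda$, an error implies $E(\lambda)\ge(1-\varepsilon)\rho(\lambda)^2\ge(1-\varepsilon)t^2$. Lemma 2 gives the required exponent.

Now let $\mu\in\mathcal D$ and $\eta=\min\{d(\mu),d(\lambda)-t\}$, and suppose that $\rho(\mu)<\eta$. If the first answer is used, Minkowski's inequality gives $\|\mu-\lambda\|_\infty\le\rho(\mu)+\rho(\lambda)<d(\lambda)$, so that answer is correct. If the second is used, it is correct because $\|\overline x-\mu\|_\infty\le\rho(\mu)<d(\mu)$.

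An error under $\mu$ therefore implies $E(\mu)\ge(\varepsilon/K)\rho(\mu)^2\ge\varepsilon\eta^2/K$. By Lemma 2, the algorithm belongs to $\mathcal C_{ec}$. ∎

## Appendix B. Proofs for Section 4

Write $f=f_\alpha$. Replacing $(\alpha,Z)$ by $(-\alpha,-Z)$ leaves the task and the function $c$ unchanged, and exchanges conditions 1 and 2.

*Proof of Lemma 7.* Put $t=d(\lambda)$. The set $Q^+=Q(\lambda)\cap(0,\infty)^K$ is nonempty, open, connected and contained in $\mathcal D_{i^\star(\lambda)}$. Hence $J=f(Q^+)$ is an open interval whose points all have label $i^\star(\lambda)$. We show that $f(x)\notin J$ implies $c(x,\lambda)\ge t^2$. By the symmetry above, we may assume $f(x)\ge\sup J$.

Since $\sup J$ is finite, $\lambda_k>t$ whenever $\alpha_k<0$. The corner $y=\lambda+t\,\mathrm{sgn}(\alpha)$ thus has positive coordinates, and $f(y)=\sup J\le f(x)$.

**Case 1: $\lambda_k\ge t$ whenever $\alpha_k>0$.** Let $\rho_k=x_k/y_k$ and $\psi(\rho)=\log\rho-1+1/\rho$. Identity (3) can be written as
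$$G(x)\big(c(x,\lambda)-t^2\big)=2t\big(f(x)-f(y)\big)+\sum_k\Big[|\alpha_k|\,y_k\frac{(\rho_k-1)^2}{\rho_k}-2t\,\alpha_k\psi(\rho_k)\Big].$$
The inequalities $1-1/\rho\le\log\rho\le\rho-1$ give $0\le\psi(\rho)\le(\rho-1)^2/\rho$. A bracket with $\alpha_k<0$ is therefore nonnegative. So is a bracket with $\alpha_k>0$, because then $y_k=\lambda_k+t\ge2t$. Hence $c(x,\lambda)\ge t^2$.

Outside Case 1, some $k$ has $\alpha_k>0$ and $\lambda_k<t$. Letting that coordinate tend to zero within $Q^+$ shows that $\inf J=-\infty$. Then $Z$ is bounded below, so $\alpha$ is exempt, of type (b) or (c).

**Case 2: type (b).** Say $\alpha_1>0$. The numbers $\beta_k=|\alpha_k|/\alpha_1$, for $k\ge2$, sum to at most 1. Consequently,
$$g(v)=v_1-e^{f(x)/\alpha_1}\prod_{k\ge2}v_k^{\beta_k}$$
is convex on $(0,\infty)^K$. It satisfies $g(x)=0$, $g(y)\le0$ and $\nabla g(x)=(x_1/\alpha_1)\nabla f(x)$. Convexity gives $\langle\nabla f(x),x-y\rangle\ge0$, and (3) gives $c(x,\lambda)\ge t^2$.

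**Case 3: type (c).** Here $w(x)=(x_2,x_1)/(x_1+x_2)$. Define
$$M=\begin{pmatrix}\lambda_1&\sqrt{x_1x_2}\\ \sqrt{x_1x_2}&\lambda_2\end{pmatrix},\qquad e=\frac{(\sqrt{x_2},-\sqrt{x_1})^\top}{\sqrt{x_1+x_2}}.$$
Then $\|e\|_2=1$ and $\|Me\|_2^2=c(x,\lambda)$. Since $\det(M+tI)=y_1y_2-x_1x_2\le0$, the smaller eigenvalue of $M$ is at most $-t$. The trace of $M$ is nonnegative, so the larger eigenvalue is at least $t$. Hence $\|Me\|_2\ge t$. ∎

*Proof of Lemma 8.* By symmetry, suppose that $Z$ has a least element $z$ and that $\alpha$ is not exempt. The set $P=\{k:\alpha_k>0\}$ is nonempty. Put $\lambda_k=0$ for $k\in P$ and $\lambda_k=1$ otherwise.

As $x\to\lambda$ within $U$, we have $f(x)\to-\infty$. All nearby points of $U$ thus have the same label, and $\lambda\in\mathcal D$. We construct points $\nu$ with $f(\nu)=z$ and $c(\nu,\lambda)$ arbitrarily small, using the bound
$$w_k(\nu)\le\frac{w_k(\nu)}{w_1(\nu)}=\frac{|\alpha_k|\,\nu_1}{|\alpha_1|\,\nu_k}.$$

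**One positive entry.** Say $P=\{1\}$. Since $\alpha$ is not exempt, $\gamma=\sum_{k\ge2}|\alpha_k|/\alpha_1>1$. Take
$$\nu=(e^{z/\alpha_1}\varepsilon^\gamma,\varepsilon,\dots,\varepsilon).$$
Then $f(\nu)=z$ and $c(\nu,\lambda)=O(\varepsilon^{2\gamma}+\varepsilon^{\gamma-1})$, which tends to zero with $\varepsilon$.

**At least two positive entries.** Order the arms so that $\alpha_1$ is the smallest positive entry. Then $\gamma=\alpha_1/\sum_{k\in P\setminus\{1\}}\alpha_k\le1$. For $\eta>0$, put
$$C_\eta=e^{z/\alpha_1}\,\eta^{\sum_{k\notin P}|\alpha_k|/\alpha_1}.$$
Take $\nu_1=C_\eta\varepsilon$, $\nu_k=\varepsilon^{-\gamma}$ for $k\in P\setminus\{1\}$, and $\nu_k=\eta$ for $k\notin P$. Then $f(\nu)=z$ and, for fixed $\eta$,
$$c(\nu,\lambda)\le\gamma^{-1}C_\eta\,\varepsilon^{1-\gamma}+O(\varepsilon).$$
If $\gamma<1$, this tends to zero. If $\gamma=1$, then $\alpha$ has exactly two positive entries and they are equal. Since $\alpha$ is not of type (c), it also has a negative entry, so $C_\eta\to0$ as $\eta\to0$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

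## Appendix C. Proofs for Section 5

*Proof of Theorem 11.* An inconsistent algorithm has exponent zero somewhere, and the supremum is then infinite. Assume that $\mathcal A$ is consistent.

Let $V_k$ be the variance of arm $k$ as a function of its mean. It is continuous and positive, and
$$\mathrm{KL}(x,y)=\int_y^x\frac{x-s}{V_k(s)}\,ds.$$
Thus $\mathrm{KL}(x,y)$ increases as $x$ moves away from $y$. When $x$ and $y$ tend to $m\in\mathcal M_k$, it equals $(1+o(1))(x-y)^2/(2V_k(m))$.

**A touching ball.** Take a nonempty $\mathcal D_i$. Since $\mathcal M$ is connected and two answers occur, $\mathcal D_i$ has a boundary point in $\mathcal M$. Choose a center in $\mathcal D_i$ close enough to that point that the largest open Euclidean ball in $\mathcal D_i$ with this center has its closure in $\mathcal M$. Let $\rho$ be its radius. Let $\eta\notin\mathcal D_i$ be a point of its sphere, and let $n$ be the inward unit normal at $\eta$.

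The point $\eta$ belongs to $\mathrm{cl}(\mathcal D\setminus\mathcal D_i)$. Otherwise a neighborhood of $\eta$ would lie in $\mathrm{cl}\,\mathcal D_i$, which would force $\eta\in\mathcal D_i$.

Put $\sigma_k=\sqrt{V_k(\eta_k)}$, $S=\sum_k\sigma_k|n_k|$ and $\lambda_k=\eta_k+\varepsilon\sigma_k\,\mathrm{sgn}(n_k)$. Since $\langle n,\lambda-\eta\rangle=\varepsilon S$, the point $\lambda$ lies in the ball for small $\varepsilon>0$. By (2) and continuity,
$$\Gamma_{\mathcal A}(\lambda)\le\max_k\mathrm{KL}(\eta_k,\lambda_k)=(1+o(1))\,\varepsilon^2/2.\tag{7}$$

**A static allocation.** Let $\omega_k=\sigma_k|n_k|/S$. Fix $\zeta\in(0,1)$ and set $\omega'_k=(1-\zeta)\omega_k+\zeta/K$. Consider any $\nu\in\mathrm{Alt}(\lambda)$ with $\sum_k\omega'_k\mathrm{KL}(\nu_k,\lambda_k)\le\varepsilon^2$. Each divergence is at most $K\varepsilon^2/\zeta$, so $\|\nu-\eta\|_2=O(\varepsilon)$, uniformly over such $\nu$.

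Since $\nu$ is outside the ball,
$$\langle n,\nu-\eta\rangle\le\|\nu-\eta\|_2^2/(2\rho)=O(\varepsilon^2).$$
Jensen's inequality then gives
$$\sum_k\omega_k\frac{(\lambda_k-\nu_k)^2}{\sigma_k^2}\ge\Big(\frac{\langle n,\lambda-\nu\rangle}{S}\Big)^2\ge\big(\varepsilon-O(\varepsilon^2)\big)^2.$$
For all other alternatives, the weighted sum of divergences exceeds $\varepsilon^2$. By (1),
$$H_{sp}(\lambda)^{-1}\ge(1-\zeta-o(1))\,\varepsilon^2/2.$$
Compare with (7), let $\varepsilon\to0$, and then let $\zeta\to0$. ∎

## Appendix D. Proofs for Section 6

*Proof of Theorem 13.* Write $x=(m+q,m-q)$. Then $f(x)=m+g(q)$, where $g(q)=\frac12\sqrt{1+q^2}$. The partial derivatives $(1\pm g'(q))/2$ are positive, and $f(x+t\mathbf 1)=f(x)+t$. Hence $d(x)=\mathrm{dist}(f(x),h\mathbb Z)\le h/2$.

**Existence for $h\le4$.** By Theorem 12, it suffices to verify (6) with $r=2$. Let $y=x+(a+b,a-b)$ and $S=\sqrt{1+q^2}$. Convexity of $g$ and the inequality $\sqrt v\le S+(v-S^2)/(2S)$ give
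$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{b^2}{4S}.$$
On the other side,
$$\sum_k\partial_kf(x)(y_k-x_k)^2=a^2+b^2+2g'(q)ab\ge\big(1-g'(q)^2\big)b^2\ge\frac{b^2}S,$$
because $g'(q)^2=\frac14(1-1/S)(1+1/S)\le1-1/S$. This proves (6).

**Non-existence for $h>4$.** The point $\nu=(-\frac12,-\frac12)$ satisfies $f(\nu)=0$ and $w(\nu)=(\frac12,\frac12)$. Take $\lambda=(m+q,m-q)$ with $m=h/2-g(q)$, so that $d(\lambda)=h/2$. As $q\to0$,
$$c(\nu,\lambda)=\Big(m+\frac12\Big)^2+q^2=\frac{h^2}4+\Big(1-\frac h4\Big)q^2+O(q^4).$$
For small $q\ne0$, this is less than $d(\lambda)^2$. Theorem 4 excludes a complexity. ∎
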